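# Smoothed active-set complexity of proximal gradient

Claude

*Autonomous unpublished manuscript*

## When does a denoiser find its last jump?

**Abstract.** Known bounds on the time that proximal gradient needs to identify an active set combine global measures of difficulty with the smallest nondegeneracy margin. We ask what happens when poor conditioning and small margins occur in different parts of the problem. We answer this for the dual of one-dimensional total variation denoising, and more generally of trend filtering with differences of order $r$, whose condition number grows like $n^{2r}$. With Gaussian noise and a fixed regularization parameter, the active set is found within $(C_*+o(1))(\log n)^{2r+1}$ iterations with high probability, whatever the signal. We determine $C_*$ and show that it is attained by all signals of bounded variation, from every deterministic starting point. We also find the stretched-exponential rate at which the unidentified coordinates disappear.

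## 1 Motivation

Trend filtering [15] estimates a signal from observations $y\in\mathbb R^{n+r}$ by solving
$$
\operatorname*{minimize}_{u\in\mathbb R^{n+r}}\quad \tfrac12\|y-u\|^2+\lambda\|Du\|_1,
$$
where $D\in\mathbb R^{n\times(n+r)}$ takes differences of order $r$. The nonzero entries of $Du^*$ are the *knots* of the solution. For $r=1$ this is total variation denoising [19], and the knots are its jumps. With $H=DD^T$ and $b=Dy$, the dual problem is
$$
\operatorname*{minimize}_{x\in[-\lambda,\lambda]^n}\quad \tfrac12x^THx-b^Tx, \tag{1}
$$
and $u^*=y-D^Tx^*$. The proximal gradient (PG) method for (1) is
$$
x^{k+1}=\Pi\big(x^k-\alpha(Hx^k-b)\big), \tag{2}
$$
where $\Pi$ clips each coordinate to $[-\lambda,\lambda]$. This is a standard denoising algorithm [9]. At a nondegenerate solution, the active constraints of (1) are exactly the knots.

Finite identification of active constraints goes back to Bertsekas [4] and to Burke and Moré [8]. Nutini, Schmidt and Hare [18] named the required number of iterations the *active-set complexity*. For the step-size $1/L$ they bounded it by $\kappa\log(2L\|x^0-x^*\|/\delta)$, where $\kappa$ is the condition number and $\delta$ is the smallest margin. The bounds in [13, 16] avoid $\kappa$ but scale like $\|x^0-x^*\|^2/\delta^2$. Later work covers other algorithms [21], degenerate primal-dual problems [11], and condition numbers restricted to the trajectory [10].

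For (1), $\kappa$ has order $n^{2r}$ and $\|x^0-x^*\|^2$ typically has order $n$, so both kinds of bound are polynomial in $n$. However, convergence is slow only on long stretches without firmly active constraints, and the smallest margin need not lie on such a stretch. This suggests a question: *how long does identification take when slow convergence and a small margin must occur in the same place to cause a delay?*

We answer it in the smoothed model [20], where $y$ is an arbitrary signal plus Gaussian noise. For total variation denoising of a signal of bounded variation, the answer is
$$
\Big(\frac{4}{27\pi^2\alpha\gamma^2}+o(1)\Big)(\log n)^3,
$$
where $\gamma$ is the exponential decay rate of the probability that pure noise is denoised to a constant. Corollary 1 gives the formula for every $r$. We know of no earlier polylogarithmic bound for (2), and of no earlier lower bound for it on noisy data.

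Balancing the rarity of a region against its slow relaxation is the idea behind Lifshitz tails [17] and the Donsker–Varadhan law [12]. Here the regions are determined by the unknown solution, the dynamics is nonlinear, and the margin enters the balance. Our upper bound applies the argument of [18] locally, in two stages. Our lower bound rests on a different observation: identifying too early would make PG converge faster than its stability in the data allows.

## 2 Notation and assumptions

We write $[n]=\{1,\dots,n\}$ and $L=4^r$.

**Assumption 1.** The integer $r\ge1$, the parameter $\lambda>0$ and the step-size $0<\alpha<2/L$ are fixed. The data are $y=\theta+\xi$, with $\theta$ deterministic and $\xi\sim N(0,I)$. The point $x^0$ is feasible.

Noise of variance $\sigma^2$ is covered by replacing $\lambda$ with $\lambda/\sigma$. The positive constants $C,c_0,c_1$ depend only on $r,\lambda,\alpha$, and $C$ may change between occurrences.

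**Definition 1.** The *status* of a coordinate records whether it equals $-\lambda$, equals $\lambda$, or lies strictly between them. Let $\tau_i$ be the least $k$ such that $x_i^j$ and $x_i^*$ have the same status for all $j\ge k$. With $\mathcal Z=\{i:|x_i^*|=\lambda\}$, put
$$
T=\max_{i\in\mathcal Z}\tau_i,\qquad \bar T=\max_{i\in[n]}\tau_i .
$$

Thus $T$ is the identification time of [18], while $\bar T$ also waits for the inactive coordinates. We define the multipliers and margins by
$$
\nu=b-Hx^*=Du^*,\qquad \delta_i=\big|\,|x_i^*+\alpha\nu_i|-\lambda\,\big|.
$$
So $\delta_i=\alpha|\nu_i|$ on $\mathcal Z$, and $\delta_i=\lambda-|x_i^*|$ elsewhere.

The matrix $H$ is Toeplitz with symbol $(2-2\cos t)^r$. Its absolute row sums are at most $L$, and $H_{ij}=0$ for $|i-j|>r$. Since $b\sim N(D\theta,H)$, groups of entries of $b$ at mutual distance greater than $r$ are independent.

Let $H_\ell$ be the $\ell\times\ell$ version of $H$. Its smallest eigenvalue $\mu_\ell>0$ is nonincreasing in $\ell$. We extend vectors by zero to $\mathbb Z$, so that
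$$
\|v\|_H^2:=v^THv=\|\Delta^rv\|^2,
$$
where $\Delta$ is the forward difference. We need the following result of Böttcher.

**Theorem 1** ([5]; see [6, §§1–2]). *The kernels $\ell^{1-2r}[H_\ell^{-1}]_{\lceil\ell x\rceil,\lceil\ell y\rceil}$ converge in $L^\infty([0,1]^2)$ to the Green kernel of $(-1)^ru^{(2r)}$ with $u=u'=\dots=u^{(r-1)}=0$ at $0$ and $1$.*

Let $\Lambda$ be the least eigenvalue of this boundary value problem. It equals $\pi^2$ for $r=1$. The Green kernel is positive on the open square by [6, eq. (5)], so $\Lambda$ is simple by Jentzsch's theorem. Theorem 1 gives convergence in operator norm, and also $[H_\ell^{-1}]_{ii}\le C\ell^{2r-1}$. Writing $\mu'_\ell$ for the second smallest eigenvalue, we obtain for large $\ell$
$$
\mu_\ell=(\Lambda+o(1))\ell^{-2r},\qquad \mu'_\ell\ge(1+c_0)\mu_\ell,\qquad \|v\|_\infty\le C\ell^{r-1/2}\|v\|_H\quad(v\in\mathbb R^\ell). \tag{3}
$$

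To define $\gamma$, put
$$
B_\ell=[-\lambda,\lambda]^\ell,\qquad \omega(x)=(2\pi)^{-\ell/2}e^{-\|x\|_H^2/2},\qquad I_\ell=\int_{B_\ell}\omega .
$$
The matrices $H_{\ell+m}$ and $H_\ell\oplus H_m$ differ in boundedly many entries, so $|\log I_{\ell+m}-\log I_\ell-\log I_m|\le C$. Fekete's lemma, applied to $\log I_\ell\pm C$, gives a finite $\gamma=\gamma(r,\lambda)$ with
$$
I_\ell=e^{-\gamma\ell+O(1)}.
$$
For $j\le\ell$, the entry $(D^Tx)_j$ is $\pm x_j$ plus a combination of earlier coordinates. Dropping the last $r$ squares in $\|D^Tx\|^2$ and integrating $x_\ell,\dots,x_1$ in turn gives $I_\ell\le\mathbb P(|\xi_1|\le\lambda)^\ell$. Hence $\gamma>0$.

The logarithm of the symbol has mean zero, so Szegő's theorem [14] gives $\det H_\ell=e^{o(\ell)}$. Therefore
$$
p_\ell:=\mathbb P\big(N(0,H_\ell^{-1})\in B_\ell\big)=\sqrt{\det H_\ell}\;I_\ell=e^{-\gamma\ell+o(\ell)}. \tag{4}
$$
This is the probability that the fit to $\ell+r$ samples of pure noise has no knots. For $r=1$, $e^{-\gamma}$ is the top eigenvalue of the kernel $(2\pi)^{-1/2}e^{-(x-y)^2/2}$ on $[-\lambda,\lambda]$.

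Our rates are expressed through
$$
c=\min_{t>0}\big\{\gamma t+\alpha\Lambda t^{-2r}\big\},\qquad\text{that is,}\qquad c^{2r+1}=\frac{(2r+1)^{2r+1}}{(2r)^{2r}}\,\alpha\Lambda\gamma^{2r}. \tag{5}
$$
The minimum is attained at $t_*=\frac{2r}{2r+1}\cdot\frac c\gamma$.

## 3 Local active-set identification

We first show that large entries of $b$ split (2) into small problems. Call $j$ *forced* if $|b_j|>\beta:=\lambda(2/\alpha+L)$. In that case $x_j^k=x_j^*=\lambda\operatorname{sgn}b_j$ for all $k\ge1$. Indices outside $[n]$ also count as forced, with $x_j=0$. A *wall* is a run of $r$ forced indices. A *piece* is the set of indices of $[n]$ strictly between two walls, not necessarily consecutive ones.

Given $y_1,\dots,y_{j+r-1}$, the variable $b_j$ is Gaussian with variance one. So $j$ is forced with conditional probability at least $\mathbb P(|\xi_1|>\beta)$. It follows that, for every $\theta$,
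$$
\mathbb P(\text{a given interval of $d$ indices contains no wall})\le Ce^{-d/C}. \tag{6}
$$

Let $P$ be a piece and let $W$ be the union of its two walls. For $k\ge1$, the vectors $x_P^k$ follow (2) with matrix $H_{|P|}$ and data $\tilde b=b_P-H_{PW}x_W^*$. Put $e^k=x_P^k-x_P^*$. If $e^k$ and $e^{k+1}$ vanish outside $F\subseteq P$, nonexpansiveness of $\Pi$ gives
$$
\|e^{k+1}\|\le\|(I-\alpha H_{FF})e_F^k\|\le(1-\alpha\mu)\|e^k\| \tag{7}
$$
whenever $0\le\mu\le\min\{\lambda_{\min}(H_{FF}),\,2/\alpha-L\}$. The values of $\mu$ used below tend to zero, so the second restriction will hold automatically.

In particular, $\|e^k\|$ is nonincreasing. The $i$th argument of $\Pi$ in (2) is within $\|e^k\|$ of $x_i^*+\alpha\nu_i$. As in [18], we conclude that for $i\in P$ and $k\ge1$,
$$
\|e^k\|<\delta_i\quad\Longrightarrow\quad\tau_i\le k+1. \tag{8}
$$

We use three lemmas, proved in the Appendix. The first says that an interval with only tiny multipliers is essentially as rare as one with no knots.

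**Lemma 1.** *For every $\varepsilon>0$ there are an integer $m>2r$, a number $\eta>0$ and a compact set $K\subset\mathbb R^{m-r}$ such that, for all $n$, all $\theta$ and all intervals $J\subseteq[n]$ of $m-r$ indices,*
$$
\|\nu_J\|_\infty\le\eta\ \Longrightarrow\ b_J\in K,\qquad\text{and}\qquad \mathbb P(b_J\in K)\le e^{-(\gamma-\varepsilon)m}.
$$

The second says that many scattered zeros act almost like a wall.

**Lemma 2.** *Partition $\mathbb Z$ into segments of length $h$, and let $q\ge0$ and $R\ge1$ be integers. Let $v$ be finitely supported. Suppose that among any $q+1$ consecutive segments, one contains at least $3rR$ zeros of $v$. Then*
$$
\|v\|_H^2\ge(1+CR^{-1/2})^{-2}\,\mu_{(q+2)h}\,\|v\|^2 .
$$

The third controls a margin conditionally on its surroundings. Let $P_i$ be the piece between the nearest walls contained in $(-\infty,i-r)$ and in $(i+r,\infty)$. Let $\mathcal G_i$ be the $\sigma$-field generated by $b-(b_i/H_{ii})H\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. It determines every $b_j$ with $|j-i|>r$, and hence $P_i$.

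**Lemma 3.** *For $u\ge0$, we have $\mathbb P(\delta_i\le u\mid\mathcal G_i)\le Cu/\mu_{|P_i|}$.*

In particular, the solution is almost surely nondegenerate.

**Theorem 2.** *Let Assumption 1 hold. For every $\varepsilon>0$ there is a $k_0$ such that, for all $k\ge k_0$, all $n$, all $\theta$ and all $i\in[n]$,*
$$
\mathbb P(\tau_i>k)\le\exp\big(-(c-\varepsilon)k^{1/(2r+1)}\big).
$$
*The starting point may depend on $y$.*

*Proof.* Put $s=k^{1/(2r+1)}$. It suffices to prove the bound with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Constants in $O(\cdot)$ may depend on $\varepsilon$, and $s$ is large throughout.

Take $m,\eta,K$ from Lemma 1. Choose $R$ so that $(1+CR^{-1/2})^{-2}\ge1-\varepsilon$ in Lemma 2. By (6), there is a constant $A$ such that the event
$$
E=\{P_i\subseteq U\},\qquad U=[i-As,\,i+As],
$$
fails with probability at most $e^{-cs}$.

We first locate the slow regions. Partition $\mathbb Z$ into cells of length $m$. Call a cell *firm* if either of the following holds:

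- it is not contained in $[n]$;
- it is at distance greater than $r$ from $i$, and the vector of its first $m-r$ entries of $b$ is not in $K$.

These events are independent and $\mathcal G_i$-measurable. Every firm cell contains an index $j$ with $j\notin[n]$ or $|\nu_j|>\eta$.

Group the cells into segments of length $h=m\lceil\varepsilon s/m\rceil$. Call a segment *soft* if it has fewer than $3rR$ firm cells. At most two cells are within distance $r$ of $i$. By Lemma 1 and a union bound over the positions of the firm cells, a segment is soft with probability at most
$$
h^{O(1)}e^{-(\gamma-\varepsilon)(h-(3rR+2)m)}\le e^{-(\gamma-2\varepsilon)h}.
$$
Only $O(1)$ segments meet $U$. Let $q$ be the length of the longest run of soft segments among them. Then
$$
\mathbb P(q=j)\le O(1)\,e^{-(\gamma-2\varepsilon)jh}. \tag{9}
$$

Next we follow the iterates on $P_i$, assuming $E$. We have $\|e^1\|=O(\sqrt s)$. By (3) and (7) with $F=P_i$, the error falls below $\alpha\eta$ within $O(s^{2r}\log s)=o(k)$ iterations. By (8), all later errors are supported on
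$$
F=\{j\in P_i:|\nu_j|\le\eta\}.
$$
A vector supported on $F$ has at least $3rR$ zeros in every segment that is not soft or does not meet $U$. With $\ell=(q+2)h$, Lemma 2 and (3) show that
$$
\|v\|_H^2\ge(1-2\varepsilon)\Lambda\ell^{-2r}\|v\|^2
$$
for every such vector. A second application of (7) gives
$$
\|e^{k-1}\|\le O(\sqrt s)\exp\big(-(1-3\varepsilon)\alpha\Lambda k\ell^{-2r}\big). \tag{10}
$$

If $\tau_i>k$, then by (8) the margin $\delta_i$ is at most the right side of (10). Both that quantity and $E$ are $\mathcal G_i$-measurable. Apply Lemma 3, sum over the $O(1)$ values of $q$ using (9), and write $\ell=ts$. We obtain
$$
\mathbb P(\tau_i>k)\le e^{-cs}+s^{O(1)}e^{2\gamma h}\sup_{t>0}\exp\Big(-s\big[(\gamma-2\varepsilon)t+(1-3\varepsilon)\alpha\Lambda t^{-2r}\big]\Big).
$$
By (5) and $h=\varepsilon s+O(1)$, this is at most $e^{-(c-C\varepsilon)s}$. ∎

## 4 Late active-set identification

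We now show that the constant $c$ is exact. A slow eigenvector alone does not prove this, because clipping might remove it from the error, or the error might push a coordinate toward its correct bound. We avoid both difficulties by comparing two problems.

Fix $g\in\mathbb R^\ell$. For $a\in\mathbb R^\ell$, consider
$$
z^1(a)=\Pi(g+\alpha H_\ell a),\qquad z^{j+1}(a)=\Pi\big(z^j(a)-\alpha H_\ell(z^j(a)-a)\big).
$$
The limit $z^*(a)$ minimizes $\|z-a\|_H$ over $B_\ell$. Call $a$ *$k$-late* if $z_i^j(a)\ne z_i^*(a)$ for some $j\ge k$ and some $i$ with $|z_i^*(a)|=\lambda$.

**Lemma 4.** *For all sufficiently large $\ell$, all $g$ and all $k\ge1$, the set $\mathcal L$ of $k$-late points in $2B_\ell$ satisfies*
$$
\int_{\mathcal L}\omega\ \ge\ \ell^{-C}e^{-\gamma\ell}(1-\alpha\mu_\ell)^k .
$$

*Proof.* Write $\mu=\mu_\ell$ and $\rho=1-\alpha\mu$, and let $\phi$ be a unit eigenvector for $\mu$.

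*Stability.* Replacing $a$ by $a+t\phi$ changes $\alpha H_\ell a$ by $(1-\rho)t\phi$. Since $\|I-\alpha H_\ell\|=\rho$, induction gives
$$
\|z^j(a+t\phi)-z^j(a)\|\le(1-\rho^j)|t|,\qquad \|z^*(a+t\phi)-z^*(a)\|\le|t|. \tag{11}
$$

*Faster convergence after identification.* Let $i_1,i_2$ index the two largest entries of $|\phi|$. By (3), $\|\phi\|_\infty\le C\ell^{-1/2}$. Since $\|\phi\|=1$, both entries are at least $\frac12\ell^{-1/2}$.

Suppose $v_i=0$ for some $i\in\{i_1,i_2\}$. Write $v=\zeta\phi+w$ with $w\perp\phi$. By (3), both $|\zeta|=|w_i|/|\phi_i|$ and $\|w\|$ are at most $C\ell^r\|w\|_H$. Hence
$$
\|v\|_H^2-\mu\|v\|^2=\|w\|_H^2-\mu\|w\|^2\ge\frac{c_0}{1+c_0}\|w\|_H^2\ge c_1\mu\|v\|^2 .
$$
Now suppose that $a$ is not $k$-late and that $i_1$ or $i_2$ is active at $z^*(a)$. Put $\tilde\rho=1-\alpha(1+c_1)\mu$. By (7),
$$
\|z^{k+j}(a)-z^*(a)\|\le2\lambda\sqrt\ell\,\rho^{k-1}\tilde\rho^{\,j}.
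$$
Since $\tilde\rho/\rho\le1-c_1\alpha\mu$, we can fix $j\le C\mu^{-1}\log\ell$, independent of $a$, for which this implies
$$
\|z^{k+j}(a)-z^*(a)\|\le d:=\tfrac14\ell^{-2}\rho^{k+j}. \tag{12}
$$
This choice gives $d\ge\ell^{-C}\rho^k$.

*Two nearby problems.* Let $\mathcal A$ be the set of $a$ such that
$$
\lambda-\operatorname{sgn}(\phi_{i_1})a_{i_1}\in[\ell^{-2},2\ell^{-2}],\qquad \lambda+\operatorname{sgn}(\phi_{i_2})a_{i_2}\in[\ell^{-2},2\ell^{-2}],
$$
and $|a_i|\le\lambda(1-1/\ell)$ for all other $i$. Fix $a\in\mathcal A$. Then $a+t\phi\in B_\ell$ exactly for $t$ in an interval $[-t_-,t_+]$ with $\ell^{-2}\le t_\pm\le4\ell^{-3/2}$. For $d_+,d_-\in(0,d)$, put
$$
a^\pm=a\pm(t_\pm+d_\pm)\phi .
$$
These points lie outside $B_\ell$, so each $z^*(a^\pm)$ has an active coordinate. The map $z^*$ fixes $B_\ell$, so (11) gives
$$
\|z^*(a^\pm)-a\|\le t_0:=5\ell^{-3/2}<\lambda/\ell .
$$
Thus only $i_1$ and $i_2$ can be active.

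Suppose that neither $a^+$ nor $a^-$ is $k$-late. By (11) and (12), $z^{k+j}(a^\pm)$ is within $2d$ of $a\pm t_\pm\phi$. With $S=t_++t_-\ge2\ell^{-2}$, another use of (11) gives
$$
S-4d\le\|z^{k+j}(a^+)-z^{k+j}(a^-)\|\le(1-\rho^{k+j})(S+2d)\le S-6d,
$$
a contradiction. Therefore either $a^+$ is $k$-late for every $d_+$, or $a^-$ is $k$-late for every $d_-$. In both cases, $\{t\in[-t_0,t_0]:a+t\phi\in\mathcal L\}$ has measure at least $d$.

*Integration.* For $a\in\mathcal A$ and $|t|\le t_0$,
$$
\omega(a+t\phi)=\omega(a)\,e^{-t\mu\phi^Ta-t^2\mu/2}\ge\omega(a)/2 .
$$
By Fubini's theorem,
$$
2t_0\int_{\mathcal L}\omega\ \ge\int_{-t_0}^{t_0}\!\int_{\mathcal A}(\mathbf 1_{\mathcal L}\,\omega)(a+t\phi)\,da\,dt\ \ge\ \frac d2\int_{\mathcal A}\omega .
$$
Scaling shows that the integral of $\omega$ over $(1-1/\ell)B_\ell$ is at least $(1-1/\ell)^\ell I_\ell$. Changing two coordinates within $B_\ell$ changes $\omega$ by a bounded factor. Hence $\int_{\mathcal A}\omega\ge\ell^{-4}I_\ell/C$, and the lemma follows. ∎

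**Theorem 3.** *Let Assumption 1 hold with $x^0$ deterministic, and let $N_k=\#\{i\in\mathcal Z:\tau_i>k\}$. For every $\varepsilon>0$ there is a $k_0$ such that, whenever $n\ge k\ge k_0$ and $\|D\theta\|_1\le n/k$,*
$$
\mathbb E N_k\ge M\quad\text{and}\quad\mathbb P(N_k=0)\le e^{-M},\qquad\text{where }M=n\exp\big(-(c+\varepsilon)k^{1/(2r+1)}\big).
$$

*Proof.* Put $s=k^{1/(2r+1)}$ and $\ell=\lfloor t_*s\rfloor$. Place $\lfloor n/(\ell+3r)\rfloor$ windows of length $\ell+2r$ in $[n]$, separated by gaps of $r$ indices. By Markov's inequality, at least half of the windows $V$ satisfy $\|(D\theta)_V\|_1\le C\ell/k$. We keep only these.

Split such a window into its middle $\ell$ indices $P$ and its outer $2r$ indices $W$. Define
$$
a=H_\ell^{-1}(b_P-\lambda H_{PW}\mathbf 1),\qquad g=(x^0-\alpha Hx^0)_P+\alpha\lambda H_{PW}\mathbf 1 .
$$
The vector $g$ is deterministic. Let $\mathcal L$ be the corresponding set from Lemma 4, and consider the event
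$$
E_V=\{b_W\in(\beta,\beta+1)^{2r},\ a\in\mathcal L\}.
$$
On $E_V$, the set $W$ consists of two walls, and $x_P^j=z^j(a)$ for all $j\ge1$. Hence some $i\in P\cap\mathcal Z$ has $\tau_i>k$.

To bound $\mathbb P(E_V)$, write $\|v\|_*^2=v^TH_{\ell+2r}^{-1}v$. On $E_V$, extending $a$ by zero, we have $b_V=H_{\ell+2r}\,a+w$. Here $w$ has bounded entries and is supported on the first and last $2r$ coordinates of $V$.

We have $\|w\|_*=\min\{\|u\|:Du=w\}$, with $D$ of the appropriate size. This system can be solved using only the first and last $2r$ coordinates of $u$, by two fixed triangular systems with diagonal entries $\pm1$. Thus $\|w\|_*\le C$. Also $\|(D\theta)_V\|_*\le C\ell^{r+1}/k\le C$ by (3). It follows that
$$
\|b_V-(D\theta)_V\|_*^2\le(\|a\|_H+C)^2\le\|a\|_H^2+C\sqrt\ell .
$$
On $E_V$, the joint density of $(b_W,a)$ is therefore at least
$$
\frac{\det H_\ell}{(2\pi)^r\sqrt{\det H_{\ell+2r}}}\,e^{-C\sqrt\ell}\,\omega(a)=e^{-o(\ell)}\omega(a).
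$$
Lemma 4, (3) and (5) now give
$$
\mathbb P(E_V)\ge e^{-\gamma\ell-o(\ell)}(1-\alpha\mu_\ell)^k=e^{-(c+o(1))s}.
$$
There are at least $n/(Cs)$ such events, and they are independent. Since $N_k$ is at least the number that occur, both claims follow. ∎

## 5 Active-set complexity

The two theorems determine the identification time, including its leading constant.

**Corollary 1.** *Let Assumption 1 hold, and put*
$$
C_*=\frac{(2r)^{2r}}{(2r+1)^{2r+1}}\cdot\frac1{\alpha\Lambda\gamma^{2r}} .
$$
*For every $\varepsilon>0$, uniformly over signals and starting points,*
$$
\mathbb P\big(\bar T\le(C_*+\varepsilon)(\log n)^{2r+1}\big)\to1\qquad(n\to\infty).
$$
*If $x^0$ is deterministic and $\|D\theta\|_1=o\big(n/(\log n)^{2r+1}\big)$, then both $T/(\log n)^{2r+1}$ and $\bar T/(\log n)^{2r+1}$ converge to $C_*$ in probability.*

*Proof.* By (5), $C_*=c^{-(2r+1)}$. Let $k=\lfloor\zeta(\log n)^{2r+1}\rfloor$. If $\zeta>C_*$, Theorem 2 and a union bound give $\mathbb P(\bar T>k)\to0$. If $0<\zeta<C_*$, the hypotheses of Theorem 3 hold for large $n$. Its quantity $M$ tends to infinity when its $\varepsilon$ is small enough, so $\mathbb P(T\le k)\to0$. Finally, $T\le\bar T$. ∎

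The condition on $\theta$ holds for signals of uniformly bounded total variation. For these, every deterministic starting point is equally good to first order. Also, $C_*$ is proportional to $1/\alpha$ throughout $(0,2/L)$. The longer steps analyzed in [18] therefore shorten the actual identification time, by a factor approaching two relative to $\alpha=1/L$.

The proof also shows where delays arise. At the critical time, the windows in Theorem 3 have length asymptotic to $\frac{2r}{2r+1}\cdot\frac{\log n}{\gamma}$, and their slowest mode has decayed only to $n^{-1/(2r+1)+o(1)}$.

Informally, one expects the longest knot-free stretch to have length $(\log n)/\gamma$ and the smallest margin to be about $1/n$. Combining these two worst cases in a local version of $\kappa\log(1/\delta)$ would predict $(\log n)^{2r+1}/(\alpha\Lambda\gamma^{2r})$. For total variation denoising, Corollary 1 shows that this is too large by a factor of $27/4$. The delay is set by a compromise: two thirds of the longest length, and the cube root of the smallest margin.

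Our proofs keep $\lambda$ and the noise level fixed. They do not cover a regularization parameter that grows with $n$.

## 6 Momentum

Because the problem splits into pieces of logarithmic length, it is natural to tune an accelerated method to the conditioning of a piece. Given $0<q\le1$ and $x^{-1}=x^0$, consider
$$
v^k=x^k+\frac{1-\sqrt q}{1+\sqrt q}\,(x^k-x^{k-1}),\qquad x^{k+1}=\Pi\big(v^k-\tfrac1L(Hv^k-b)\big). \tag{13}
$$

**Corollary 2.** *Let Assumption 1 hold with $\alpha=1/L$. There is a constant $A$ such that method (13) with $q=\mu_{\lceil A\log n\rceil}/L$ satisfies $\bar T\le C(\log n)^{r+1}$ with probability tending to one, uniformly over signals and starting points.*

The proof is in the Appendix. Together with Corollary 1, this shows that momentum gains at least a factor of order $(\log n)^r$ on signals of bounded variation. We do not prove a matching lower bound for (13).

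## Appendix

*Proof of Lemma 1.* Put $d=m-r$. We have $b_J=H_dx_J^*+w+\nu_J$, where $w$ is supported on the first and last $r$ coordinates of $J$ and $\|w\|_\infty\le L\lambda$. By (3), the set of such vectors $w$ has a Euclidean $(\lambda\mu_d/d)$-net $\mathcal N$ with at most $d^C$ points. Set
$$
\eta=\lambda\mu_dd^{-3/2},\qquad K=\mathcal N+(1+2/d)H_dB_d .
$$
If $\|\nu_J\|_\infty\le\eta$, then $w+\nu_J$ differs from a point of $\mathcal N$ by a vector of norm at most $2\lambda\mu_d/d$. Such a vector lies in $(2/d)H_dB_d$, so $b_J\in K$.

By Anderson's inequality [1], translating a symmetric convex set does not increase its measure under a centered Gaussian. Since $b_J$ has covariance $H_d$,
$$
\mathbb P(b_J\in K)\le d^C\,\mathbb P\big(N(0,H_d^{-1})\in(1+2/d)B_d\big)\le d^C(1+2/d)^dp_d .
$$
By (4), this is at most $e^{-(\gamma-\varepsilon)m}$ for large $m$. ∎

*Proof of Lemma 2.* For an interval $J$, let $\|\Delta^jv\|_J$ be the Euclidean norm of those $j$th differences that involve only points of $J$.

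Suppose that $J$ has $d\ge3r$ points and contains $r$ zeros of $v$. For $j<r$, the divided difference of $v$ on $j+1$ of these zeros vanishes. A divided difference on integer nodes is a convex combination of those of the same order on consecutive integers in their range [7]. So zero lies in the convex hull of the values of $\Delta^jv$ on $J$. Each of these values is thus bounded in magnitude by the sum of $|\Delta^{j+1}v|$ over $J$. Hence
$$
\|\Delta^jv\|_J\le d\,\|\Delta^{j+1}v\|_J\qquad(0\le j<r). \tag{14}
$$

Choose a cutoff $\chi_J$ with the following properties:

- it vanishes outside $J$ and on the first and last $r$ points of $J$;
- it equals one on $r$ consecutive points;
- $|\Delta^j\chi_J|\le Cd^{-j}$ for $0\le j\le r$.

For large $d$ we can sample a fixed smooth bump, and for bounded $d$ an indicator suffices. Every nonzero $r$th difference of $\chi_Jv$ involves only points of $J$. The Leibniz rule and (14) give $\|\chi_Jv\|_H\le C\|\Delta^rv\|_J$.

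A segment $S$ with $3rR$ zeros contains $R$ disjoint intervals with $3r$ zeros each. Select one of them, $J$, with $\|\Delta^rv\|_J^2\le\|\Delta^rv\|_S^2/R$. Let $w=\sum_J\chi_Jv$, summed over the selected intervals. Then $\|w\|_H\le CR^{-1/2}\|v\|_H$.

Both $w$ and $v-w$ are sums of vectors supported on intervals of length at most $(q+2)h$, separated by at least $r$ zeros. The summands are orthogonal in both the Euclidean and the $H$ inner product. Therefore
$$
\sqrt{\mu_{(q+2)h}}\,\|v\|\le\|v-w\|_H+\|w\|_H\le(1+CR^{-1/2})\|v\|_H .\qquad∎
$$

*Proof of Lemma 3.* We expose all but one direction of the noise, a familiar device in smoothed analysis [3]. Since $b$ has covariance $H$, the variable $t=b_i/H_{ii}$ is independent of $\mathcal G_i$. It is Gaussian with variance $1/H_{ii}$.

Put $\mu=\mu_{|P_i|}$. On $P_i$, the data have the form $\tilde b=g+tH_{|P_i|}\mathbf e_i$, where $g$ is $\mathcal G_i$-measurable. The substitution $x=z+t\mathbf e_i$ turns the objective into $\frac12\|z\|_H^2-g^Tz$ plus a constant. Define
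$$
\psi(a)=\min\big\{\tfrac12\|z\|_H^2-g^Tz:\ z_i=a,\ |z_j|\le\lambda\text{ for }j\ne i\big\}.
$$
This function is $\mu$-strongly convex, and its minimizer $a_0$ is $\mathcal G_i$-measurable. We have $x_i^*=\Pi(a_0+t)$ and $-\nu_i\in\partial\psi(x_i^*-t)$.

If $|a_0+t|<\lambda$, then $\delta_i=\lambda-|a_0+t|$. Otherwise, strong convexity gives $\delta_i=\alpha|\nu_i|\ge\alpha\mu(|a_0+t|-\lambda)$. Since $\alpha\mu<2$, in both cases
$$
\delta_i\ge\tfrac12\alpha\mu\,\big||a_0+t|-\lambda\big| .
$$
The lemma follows because the density of $t$ is bounded by a constant. ∎

*Proof of Corollary 2.* Since $\|v^k\|_\infty\le3\lambda$, an index with $|b_j|>7L\lambda$ has $x_j^k=x_j^*$ for all $k\ge1$. Define walls using this threshold, for which (6) still holds. For large $A$, with probability tending to one, every index lies in a piece of length at most $A\log n$. Lemma 3 and $\mu_{|P_i|}\ge\mu_n$ also give $\min_i\delta_i\ge n^{-2r-2}$ with probability $1-O(1/n)$.

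For $k\ge2$, the restriction of (13) to such a piece $P$ is the same method applied to the piece's objective $f_P$, which is $qL$-strongly convex. By the standard one-step estimate [2, proof of Theorem 10.42], the quantity
$$
\mathcal E_k=f_P(x_P^k)-f_P(x_P^*)+\frac{qL}2\big\|e^{k-1}+q^{-1/2}(e^k-e^{k-1})\big\|^2
$$
satisfies $\mathcal E_{k+1}\le(1-\sqrt q)\,\mathcal E_k$.

The proximal gradient inequality gives $f_P(x_P^3)-f_P(x_P^*)\le\frac L2\|v_P^2-x_P^*\|^2$, so $\mathcal E_3\le C|P|$. Thus
$$
\|e^k\|^2\le Cq^{-1}(\log n)(1-\sqrt q)^{k-3}.
$$
The $i$th argument of $\Pi$ is within $2\|e^k\|+\|e^{k-1}\|$ of $x_i^*+\alpha\nu_i$. This is below $n^{-2r-2}$ for all $k\ge Cq^{-1/2}\log n$. By (3), $q^{-1/2}\le C(\log n)^r$. ∎

## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6 (1955).
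2. A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
3. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35 (2006).
4. D. P. Bertsekas. On the Goldstein–Levitin–Polyak gradient projection method. *IEEE Trans. Automat. Control* 21 (1976).
5. A. Böttcher. The constants in the asymptotic formulas by Rambour and Seghier for inverses of Toeplitz matrices. *Integral Equations Operator Theory* 50 (2004).
6. A. Böttcher, H. Widom. From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger–Sobolev inequalities. arXiv:math/0412269.
7. C. de Boor. Divided differences. *Surv. Approx. Theory* 1 (2005).
8. J. V. Burke, J. J. Moré. On the identification of active constraints. *SIAM J. Numer. Anal.* 25 (1988).
9. A. Chambolle. Total variation minimization and a class of binary MRF models. *EMMCVPR*, 2005.
10. F. Chaudhry, A. Monod, K. Yano. Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067.
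11. M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
12. M. D. Donsker, S. R. S. Varadhan. On the number of distinct sites visited by a random walk. *Comm. Pure Appl. Math.* 32 (1979).
13. G. Garrigos, L. Rosasco, S. Villa. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. arXiv:1712.00357.
14. U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.
15. S.-J. Kim, K. Koh, S. Boyd, D. Gorinevsky. $\ell_1$ trend filtering. *SIAM Rev.* 51 (2009).
16. J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* 27 (2017).
17. I. M. Lifshitz. The energy spectrum of disordered systems. *Adv. Phys.* 13 (1964).
18. J. Nutini, M. Schmidt, W. Hare. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? arXiv:1712.03577.
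19. L. I. Rudin, S. Osher, E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60 (1992).
20. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004).
21. Y. Sun, H. Jeong, J. Nutini, M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. *AISTATS*, 2019.
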